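\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\Disk}{\mathbb D}
\newcommand{\Z}{\bm Z}
\newcommand{\Zh}{\bm Z_h}
\newcommand{\Uh}{\bm U_h}
\newcommand{\X}{\bm X}
\newcommand{\Kop}{\mathcal K}
\newcommand{\M}{\mathcal M}
\newcommand{\Crit}{\mathcal C}
\newcommand{\Hc}{\mathcal H}
\newcommand{\vh}{\bm v_h}
\newcommand{\wh}{\bm w_h}
\newcommand{\vbar}{\overline{\bm v}}
\newcommand{\vt}{\widetilde{\bm v}}
\newcommand{\vhat}{\widehat{\bm v}_h}
\newcommand{\Tbar}{\overline T}
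\newcommand{\qbar}{\overline q}
\newcommand{\pbar}{\overline p}
\newcommand{\norm}[2][]{\lVert #2\rVert_{#1}}
\newcommand{\tnorm}[1]{\lVert #1\rVert_{V,h}}
\DeclareMathOperator{\dist}{dist}

\title{Divergence-Free Finite Elements for Convection-Cooling Control without Second-Order Conditions: Convergence Rates and Their Sharpness on Convex Polygons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study the $P_1^c\oplus RT_0-P_0$ discretization of a stationary convection-cooling problem whose control is an incompressible velocity. Wang and Zhou proved first-order energy estimates for this method on convex domains under a second-order sufficient condition. We prove convergence rates without either hypothesis. Let $s\in(0,1]$ be an elliptic regularity index of the Lipschitz polygon or polyhedron, with $s=1$ in the convex case. For every heat source in $L^2$, all discrete stationary points approach the continuous stationary set at an algebraic rate, with cost error $O(h^{2s})$. The cost has growth of some finite order $m\ge2$ at each strict local minimizer and at the set of global minimizers. The corresponding discrete minimizers have $L^2$ error $O(h^{2s/(m-1)})$ and energy error $O(h^s+h^{2s/(m-1)})$. Under the hypotheses of Wang and Zhou this gives second order in $L^2$. For $s=1$ the exponent is sharp. For each even $m\ge4$ there is a regular polygon on which every quasi-uniform mesh sequence admits an $L^2$ source such that the global minimizer is unique, has growth of order $m$, and is not approximated at any order above $2/(m-1)$. Thus first-order convergence can fail without the second-order condition, and no positive order holds for all domains and data.
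\end{abstract}

\noindent\textbf{Key words.} bilinear optimal control, convection-cooling, divergence-free finite elements, degenerate minimizers, \L ojasiewicz inequality, sharp error estimates

\smallskip
\noindent\textbf{MSC codes.} 49M25, 65N30, 65N15, 49K40

\section{Introduction}

Error estimates for nonconvex optimal control problems usually start from a second-order sufficient condition. This condition concerns the unknown solution, and it fails whenever a minimizer is about to bifurcate. One would therefore like to know what a finite element method delivers when nothing is assumed about the second derivative of the cost. In this paper, we answer this question for the convection-cooling problem
\begin{equation}\label{eq:P}
\begin{aligned}
 \min_{\bm v\in[H_0^1(\Omega)]^d,\ \nabla\cdot\bm v=0}\quad
 &\frac12\norm[0]{T-\langle T\rangle}^2+\frac\gamma2\norm[0]{\nabla\bm v}^2,\\
 \text{subject to}\quad
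 &-\kappa\Delta T+\bm v\cdot\nabla T=f\ \text{ in }\Omega,\qquad T=0\ \text{ on }\partial\Omega .
\end{aligned}
\end{equation}
The flow $\bm v$ is chosen to bring the temperature $T$ close to its mean $\langle T\rangle$. The source $f$ and the constants $\kappa,\gamma>0$ are given.

Finite element estimates for bilinear problems were obtained by Kr\"oner and Vexler~\cite{KV} for reaction coefficients and by Winkler~\cite{Wi} for Robin coefficients. For \eqref{eq:P}, He, Hu, and Mu~\cite{HHM} established existence and optimality conditions. Wang and Zhou~\cite{WZ} discretized the velocity with the divergence-free element of Li and Rui~\cite{LR}, and their work is the closest to ours. They assume that $\Omega$ is convex and that a stationary point $\vbar$ of the reduced cost $j$ satisfies
\begin{equation}\label{eq:ssc}
 j''(\vbar)[\bm z,\bm z]\ge\delta\norm[0]{\nabla\bm z}^2
 \quad\text{for all admissible $\bm z$ and some $\delta>0$}.
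\end{equation}
They prove that, for small mesh size $h$, there is a unique discrete local minimizer near $\vbar$, and that its energy errors are $O(h)$. Condition \eqref{eq:ssc} is guaranteed when $\gamma$ is large compared with $\kappa^{-4}\norm[0]{f}^2$, whereas strong cooling requires small $\gamma$. We know of no convergence rate for \eqref{eq:P} without \eqref{eq:ssc}.

Degenerate solutions have been treated in other settings. Brezzi, Rappaz, and Raviart~\cite{BRR} analyzed finite element approximations at simple bifurcation points by Lyapunov--Schmidt reduction. Jork~\cite{Jo} derived estimates for affine control problems under assumed H\"older-type growth. Growth inequalities for analytic functionals go back to \L ojasiewicz (see \cite{BM}) and Simon~\cite{Si}.

Removing \eqref{eq:ssc} raises two difficulties. First, a comparison of cost values loses accuracy. If the cost grows like the $m$th power of the distance to the minimizers, a cost error $h^2$ gives only the rate $h^{2/m}$. To do better we need a second-order estimate of the gradient error, although the velocity space is nonconforming. Second, problem \eqref{eq:P} contains no target state or reference control that could be adjusted to make a minimizer degenerate. Examples must be produced through the source and the domain alone.

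Our contributions are the following. Here $s$ is the regularity index in \eqref{eq:reg}, and $f\in L^2(\Omega)$.
\begin{enumerate}[label=(\arabic*),leftmargin=2.4em]
\item \textbf{Rates for all discrete solutions.} On any Lipschitz polygon or polyhedron, every solution of the discrete optimality system lies within $O(h^s+h^{2s\alpha})$ of a solution of the continuous system. The exponent $\alpha>0$ depends on the data. The two costs differ by $O(h^{2s})$ (Theorem~\ref{thm:all}).
\item \textbf{An explicit rate for minimizers.} Each strict local minimizer, and the set of global minimizers, has growth of some finite order $m$. The associated discrete minimizers have $L^2$ error $O(h^{2s/(m-1)})$ and energy error $O(h^s+h^{2s/(m-1)})$ (Theorem~\ref{thm:main}). Under \eqref{eq:ssc} and convexity we recover the theorem of \cite{WZ} and add second-order estimates (Corollary~\ref{cor:ssc}).
\item \textbf{Sharpness for every even order.} For each even $m\ge4$ we construct a regular polygon and unique global minimizers for which the exponent $2/(m-1)$ cannot be increased (Theorem~\ref{thm:sharp}). The quasi-uniform mesh sequence is arbitrary, and the source is chosen after it.
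\end{enumerate}

Several of our tools are classical. The lifting of a discrete control is an iterated Galerkin step in the sense of Sloan~\cite{Sl}. The combination of a growth condition with a Lipschitz perturbation follows Bonnans and Shapiro~\cite[section~4.4]{BS}. The examples start from the mean exit time problem in a disk, which Marcotte, Doering, Thiffeault, and Young~\cite{MDTY} studied under a kinetic energy constraint. We perturb a circle of minimizers by the method of Ambrosetti, Coti Zelati, and Ekeland~\cite{ACE}, and we prescribe Taylor coefficients of the reduced problem in the spirit of Pol\'a\v cik~\cite{Po}.

The paper proceeds as follows. Section~\ref{sec:cont} establishes regularity and growth properties of the continuous problem. Section~\ref{sec:fe} contains the discretization and the upper bounds. Section~\ref{sec:ex} constructs the examples and is followed by a short conclusion.

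\section{The continuous optimal control problem}\label{sec:cont}

Let $\Omega\subset\R^d$, $d=2,3$, be a bounded connected Lipschitz polygon or polyhedron, and let $f\in L^2(\Omega)$ and $\kappa,\gamma>0$. We keep the basic notation of \cite{WZ}. Thus $(\cdot,\cdot)$ and $\norm[0]{\cdot}$ are the $L^2$ product and norm, $\norm[1]{w}=\norm[0]{\nabla w}$, $L_0^2(\Omega)$ is the space of functions with mean zero, and
\[
 D\phi=\phi-\langle\phi\rangle,\qquad
 b(\bm w,\chi)=(\nabla\cdot\bm w,\chi),\qquad
 c(\bm w;\eta,\phi)=(\bm w\cdot\nabla\eta,\phi).
\]
We use the spaces $\Z=\{\bm w\in[H_0^1(\Omega)]^d:\nabla\cdot\bm w=0\}$ and
\[
 \X_\nu=\{\bm w\in[L^\nu(\Omega)]^d:(\bm w,\nabla\phi)=0\ \ \forall\phi\in H^1(\Omega)\},\qquad \X=\X_6\supset\Z .
\]
For $\bm w\in\X$, the form $c(\bm w;\cdot,\cdot)$ is bounded and skew-symmetric on $H_0^1(\Omega)$. The letters $C$ and $c_0$ denote positive constants that do not depend on $h$.

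For $\bm\xi\in[L^2(\Omega)]^d$, let $(\Kop\bm\xi,\pi)\in\Z\times L_0^2(\Omega)$ solve the Stokes problem $-\Delta\Kop\bm\xi+\nabla\pi=\bm\xi$. We fix $s\in(0,1]$ such that
\begin{equation}\label{eq:reg}
 \norm[H^{1+s}]{\Kop\bm\xi}+\norm[H^s]{\pi}\le C\norm[0]{\bm\xi},\qquad
 \norm[H^{1+s}]{y}\le C\norm[0]{\Delta y}
\end{equation}
for all such $\bm\xi$ and all $y\in H_0^1(\Omega)$ with $\Delta y\in L^2(\Omega)$. Any $s<1/2$ is admissible on a Lipschitz domain \cite{JK,MW}, and $s=1$ is admissible if $\Omega$ is convex \cite{Da,Gr,KO}.

\begin{lemma}\label{lem:reg}
Let $\bm v\in\X$ with $\norm[L^6]{\bm v}\le R$, and let $\xi\in L^2(\Omega)$. The solution $y\in H_0^1(\Omega)$ of $-\kappa\Delta y\pm\bm v\cdot\nabla y=\xi$ satisfies
\[
 \norm[L^\infty]{y}+\norm[L^3]{\nabla y}+\norm[H^{1+s}]{y}\le C_R\norm[0]{\xi}.
\]
\end{lemma}
\begin{proof}
The solution exists by the Lax--Milgram theorem. For $k\ge0$ and $y_k=(y-k)^+$ we have $c(\bm v;y,y_k)=c(\bm v;y_k,y_k)=0$. Stampacchia's truncation argument \cite{St} therefore gives the same $L^\infty$ bound as for $\bm v=\bm0$. Hence $-\kappa\Delta y=\xi\mp\nabla\cdot(\bm vy)$ is bounded in $W^{-1,3}(\Omega)$. On a Lipschitz domain, $\Delta:W_0^{1,3}\to W^{-1,3}$ is an isomorphism \cite[Theorem~0.5]{JK}, so $\nabla y$ is bounded in $L^3$. Then $\bm v\cdot\nabla y$ is bounded in $L^2$, and \eqref{eq:reg} applies.
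\end{proof}

For $\bm v\in\X$, the state $T(\bm v)$ and the adjoint $q(\bm v)$ in $H_0^1(\Omega)$ are defined by
\begin{equation}\label{eq:Tq}
 \kappa(\nabla T,\nabla\phi)+c(\bm v;T,\phi)=(f,\phi),\qquad
 \kappa(\nabla q,\nabla\phi)-c(\bm v;q,\phi)=(DT,\phi)
\end{equation}
for all $\phi\in H_0^1(\Omega)$. We set
\[
 F(\bm v)=\tfrac12\norm[0]{DT(\bm v)}^2,\qquad
 G(\bm v)=q(\bm v)\nabla T(\bm v),\qquad
 \Phi(\bm v)=\gamma^{-1}\Kop G(\bm v).
\]
The adjoint equation gives $F'(\bm v)\bm z=-(G(\bm v),\bm z)$ for $\bm z\in\X$. We write $F(\bm v;f)$, and so on, when the source varies.

The operators in \eqref{eq:Tq} are affine in $\bm v$, and their inverses from $H^{-1}$ to $H_0^1$ have norm at most $\kappa^{-1}$. Consequently $T$, $q$, $F$, and $\Phi$ are real analytic in $(\bm v,f)\in\X\times H^{-1}(\Omega)$, and each derivative is bounded on bounded sets. For $d=2$ the same holds on $\X_\nu$ for every $\nu>2$. Moreover, $\norm[1]{\Phi(\bm v)}\le C\norm[1]{T}\norm[1]{q}$ is bounded independently of $\bm v$.

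\begin{lemma}[Lipschitz continuity in $L^2$]\label{lem:lip}
Let $\bm v_1,\bm v_2$ lie in a bounded subset of $\X$. Then $\norm[0]{G(\bm v_1)}\le C$ and
\[
 \norm[1]{T(\bm v_1)-T(\bm v_2)}+\norm[1]{q(\bm v_1)-q(\bm v_2)}+\norm[0]{G(\bm v_1)-G(\bm v_2)}\le C\norm[0]{\bm v_1-\bm v_2}.
\]
In particular, $\norm[H^{1+s}]{\Phi(\bm v_1)-\Phi(\bm v_2)}\le C\norm[0]{\bm v_1-\bm v_2}$.
\end{lemma}
\begin{proof}
Write $T_i=T(\bm v_i)$ and $q_i=q(\bm v_i)$. Subtracting the state equations and using skew-symmetry, we obtain
\[
 \kappa\norm[1]{T_1-T_2}^2=c(\bm v_1-\bm v_2;T_1-T_2,T_2)\le\norm[0]{\bm v_1-\bm v_2}\norm[L^\infty]{T_2}\norm[1]{T_1-T_2}.
\]
In the same way, $\kappa\norm[1]{q_1-q_2}\le C\norm[0]{T_1-T_2}+\norm[0]{\bm v_1-\bm v_2}\norm[L^\infty]{q_2}$. Finally,
\[
 \norm[0]{G(\bm v_1)-G(\bm v_2)}\le\norm[L^6]{q_1-q_2}\norm[L^3]{\nabla T_1}+\norm[L^\infty]{q_2}\norm[1]{T_1-T_2}.
\]
The assertions follow from Lemma~\ref{lem:reg} and \eqref{eq:reg}.
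\end{proof}

Problem \eqref{eq:P} consists in minimizing $j(\bm v)=\frac\gamma2\norm[1]{\bm v}^2+F(\bm v)$ over $\Z$. The gradient of $j$ in $\Z$ is $\gamma(\bm v-\Phi(\bm v))$, so the stationary set is
\[
 \Crit=\{\vbar\in\Z:\vbar=\Phi(\vbar)\}.
\]
For $\vbar\in\Crit$ we write $\Tbar=T(\vbar)$ and $\qbar=q(\vbar)$, and we define $\pbar\in L_0^2(\Omega)$ by $-\gamma\Delta\vbar+\nabla\pbar=\qbar\nabla\Tbar$.

By Lemma~\ref{lem:lip}, $F$ is weakly continuous on $\Z$, so global minimizers exist. The same lemma shows that $\Phi$ and its derivative are compact. Hence $\Crit$ is compact, and every bounded sequence with $j'(\bm v_n)\to0$ has a subsequence that converges to a point of $\Crit$.

\begin{definition}\label{def:M}
A nonempty compact set $\M\subset\Z$ is a \emph{minimizing set} with radius $r_\M\in(0,\infty]$ if $j$ has a constant value $j_*$ on $\M$ and $j(\bm v)>j_*$ whenever $0<\dist(\bm v,\M)\le r_\M$. It has \emph{growth of order} $m\ge2$ if
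\begin{equation}\label{eq:growth}
 j(\bm v)-j_*\ge c_0\dist(\bm v,\M)^m
\end{equation}
in a neighbourhood of $\M$. Distances are taken in $\Z$.
\end{definition}

A strict local minimizer forms a minimizing set. So does the set of all global minimizers, with $r_\M=\infty$. By Taylor's formula, \eqref{eq:ssc} implies growth of order two.

\begin{proposition}[\L ojasiewicz--Simon inequalities]\label{prop:LS}\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item There is $\alpha\in(0,1]$ such that, for each $\bm v$ in a given bounded subset of $\Z$, some $\vbar\in\Crit$ satisfies
\[
 \norm[1]{\bm v-\vbar}\le C\norm[\Z']{j'(\bm v)}^\alpha,\qquad |j(\bm v)-j(\vbar)|\le C\norm[\Z']{j'(\bm v)}.
\]
\item Every minimizing set has growth of some finite order.
\end{enumerate}
\end{proposition}
\begin{proof}
We use two inequalities of \L ojasiewicz \cite[section~6]{BM}. If $H$ is real analytic near $0\in\R^n$ and $H(0)=0$, then there is $\lambda\ge2$ such that, near $0$,
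\begin{equation}\label{eq:loj}
 \dist(x,H^{-1}(0))^\lambda\le C|H(x)|,\qquad |H(x)|\le C|\nabla H(x)|.
\end{equation}

Fix $\bm v_0\in\Crit$. Since $\Phi'(\bm v_0)$ is compact, $j''(\bm v_0)$ is coercive on the orthogonal complement of a finite-dimensional space $\bm N\subset\Z$. For small $x\in\bm N$, the analytic implicit function theorem gives a unique point $\bm v^*(x)\in\bm v_0+x+\bm N^\perp$ near $\bm v_0$ at which $j'$ vanishes on $\bm N^\perp$. The function $\Gamma(x)=j(\bm v^*(x))$ is analytic, and $\bm v^*(x)\in\Crit$ if and only if $\nabla\Gamma(x)=0$. For $\bm v\in\bm v_0+x+\bm N^\perp$ near $\bm v_0$, uniform convexity along $\bm N^\perp$ gives
\begin{gather*}
 \norm[1]{\bm v-\bm v^*(x)}+|\nabla\Gamma(x)|+|j(\bm v)-\Gamma(x)|\le C\norm[\Z']{j'(\bm v)},\\
 j(\bm v)\ge\Gamma(x)+c_0\norm[1]{\bm v-\bm v^*(x)}^2 .
\end{gather*}

We apply the first inequality of \eqref{eq:loj} to $|\nabla\Gamma|^2$ and the second to $\Gamma-\Gamma(0)$. The second also shows that nearby critical points have the value $\Gamma(0)$. This proves (a) near $\bm v_0$. Finitely many such neighbourhoods cover $\Crit$. On the rest of the bounded set, $\norm[\Z']{j'}$ has a positive lower bound, and (a) is immediate there.

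If $\bm v_0\in\M$, then $\Gamma\ge\Gamma(0)$ near $0$, and $\bm v^*$ maps the zeros of $\Gamma-\Gamma(0)$ into $\M$. The first inequality of \eqref{eq:loj}, applied to $\Gamma-\Gamma(0)$, gives \eqref{eq:growth} near $\bm v_0$. A finite covering of $\M$ proves (b).
\end{proof}

\section{Finite element discretization and error analysis}\label{sec:fe}

Let $\mathcal T_h$ be a shape-regular family of conforming simplicial meshes with $h=\max_Kh_K$. We use the method of \cite{WZ} without change. The space $S_h\subset H_0^1(\Omega)$ consists of continuous piecewise linear functions, and $Q_h\subset L_0^2(\Omega)$ of piecewise constants. With $RT_{0,h}^0$ denoting the lowest-order Raviart--Thomas space with zero normal trace, we set
\[
 \Uh=[S_h]^d\oplus RT_{0,h}^0,\qquad \Zh=\{\wh\in\Uh:b(\wh,\chi_h)=0\ \ \forall\chi_h\in Q_h\}.
\]
Since $\nabla\cdot\Uh\subset Q_h$, we have $\Zh\subset\X$. For fields $\bm w=\bm w^1+\bm w^R$ in $[H_0^1(\Omega)]^d\oplus RT_{0,h}^0$, let
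\[
 a_h(\bm u,\bm w)=(\nabla\bm u^1,\nabla\bm w^1)+a_R(\bm u^R,\bm w^R),\qquad \tnorm{\bm w}^2=a_h(\bm w,\bm w).
\]
Here $a_R$ is any symmetric bilinear form for which $a_R(\bm w^R,\bm w^R)$ is equivalent to $\sum_Kh_K^{-2}\norm[0,K]{\bm w^R}^2$, uniformly in $h$. This includes both choices in \cite{WZ}. By \cite[Lemma~7]{LR},
\begin{equation}\label{eq:infsup}
 \norm[0]{\chi_h}\le C\sup_{\bm0\ne\wh\in\Uh}\frac{b(\wh,\chi_h)}{\tnorm{\wh}}\qquad\forall\chi_h\in Q_h .
\end{equation}

\begin{lemma}\label{lem:basic}
For $\bm w\in[H_0^1(\Omega)]^d\oplus RT_{0,h}^0$ and $\chi\in H^s(\Omega)$,
\[
 \norm[L^6]{\bm w}\le C\tnorm{\bm w},\qquad
 \norm[0]{\bm w^R}\le Ch\tnorm{\bm w},\qquad
 |b(\bm w^R,\chi)|\le Ch^s\norm[H^s]{\chi}\tnorm{\bm w}.
\]
\end{lemma}
\begin{proof}
An inverse inequality gives $\norm[L^6(K)]{\bm w^R}\le Ch_K^{-d/3}\norm[0,K]{\bm w^R}\le Ch_K^{-1}\norm[0,K]{\bm w^R}$. Summation over $K$ and the Sobolev embedding for $\bm w^1$ prove the first bound. The second follows from the assumption on $a_R$. The third holds for $s=0$ by an inverse inequality and for $s=1$ by integration by parts, and hence in general by interpolation.
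\end{proof}

\subsection{Discrete optimality conditions}

For $\bm v\in\X$, let $T_h(\bm v),q_h(\bm v)\in S_h$ solve \eqref{eq:Tq} with test functions in $S_h$ and with $DT_h$ in the adjoint equation. We define $\Kop_h\bm\xi\in\Zh$ by $a_h(\Kop_h\bm\xi,\wh)=(\bm\xi,\wh)$ for all $\wh\in\Zh$, and we set
\[
 F_h(\bm v)=\tfrac12\norm[0]{DT_h(\bm v)}^2,\qquad
 G_h(\bm v)=q_h(\bm v)\nabla T_h(\bm v),\qquad
 \Phi_h(\bm v)=\gamma^{-1}\Kop_hG_h(\bm v).
\]
The discrete problem consists in minimizing $j_h(\vh)=\frac\gamma2\tnorm{\vh}^2+F_h(\vh)$ over $\Zh$. As before, $F_h'(\bm v)\bm z=-(G_h(\bm v),\bm z)$, so the discrete stationary set is
\[
 \Crit_h=\{\vh\in\Zh:\vh=\Phi_h(\vh)\}.
\]
By \eqref{eq:infsup}, each $\vh\in\Crit_h$ has a unique pressure $p_h\in Q_h$ with
\begin{equation}\label{eq:ph}
 \gamma a_h(\vh,\wh)-b(\wh,p_h)=(G_h(\vh),\wh)\qquad\forall\wh\in\Uh .
\end{equation}
The quadruples $(T_h,q_h,\vh,p_h)$ obtained in this way are exactly the solutions of the discrete optimality system of \cite{WZ}.

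The discrete state and adjoint operators also have inverses of norm at most $\kappa^{-1}$. Therefore $\tnorm{\Phi_h(\bm v)}\le C$ for all $\bm v\in\X$, and $\Crit_h$ is bounded uniformly in $h$. For the same reason, each derivative of $F_h$, and of $\Phi_h$ as a map into $\X$, is bounded on bounded sets of pairs $(\bm v,f)\in\X\times L^2(\Omega)$, uniformly in $h$.

\subsection{Some auxiliary results}

The constants in this subsection depend on $f$ only through an upper bound for $\norm[0]{f}$. For $s=1$, the first lemma corresponds to the Stokes estimates of \cite{LR}.

\begin{lemma}\label{lem:stokes}
For $\bm\xi\in[L^2(\Omega)]^d$,
\[
 \tnorm{(\Kop-\Kop_h)\bm\xi}\le Ch^s\norm[0]{\bm\xi},\qquad \norm[0]{(\Kop-\Kop_h)\bm\xi}\le Ch^{2s}\norm[0]{\bm\xi}.
\]
\end{lemma}
\begin{proof}
Put $\bm u=\Kop\bm\xi$ and $\bm u_h=\Kop_h\bm\xi$, and let $\pi$ be the pressure belonging to $\bm u$. For $\bm z\in\Z+\Zh$ we have $\nabla\cdot\bm z^1=-\nabla\cdot\bm z^R$, and therefore
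\[
 \delta_h(\bm\xi;\bm z):=a_h(\bm u,\bm z)-(\bm\xi,\bm z)=-b(\bm z^R,\pi)-(\bm\xi,\bm z^R).
\]
This residual vanishes on $\Z$. By Lemma~\ref{lem:basic} and \eqref{eq:reg}, it is bounded by $Ch^s\norm[0]{\bm\xi}\tnorm{\bm z}$.

Let $I_h$ be the Scott--Zhang projection \cite{SZ} and $\Pi_h^R$ the Raviart--Thomas interpolant. As in \cite{LR}, the field $\Pi_h\bm u=I_h\bm u+\Pi_h^R(\bm u-I_h\bm u)$ belongs to $\Zh$. Since $\norm[0,K]{\Pi_h^R\bm w}\le C(\norm[0,K]{\bm w}+h_K\norm[0,K]{\nabla\bm w})$, we have $\tnorm{\bm u-\Pi_h\bm u}\le Ch^s\norm[H^{1+s}]{\bm u}$. The difference $\bm e=\bm u_h-\Pi_h\bm u$ satisfies $\tnorm{\bm e}^2=a_h(\bm u-\Pi_h\bm u,\bm e)-\delta_h(\bm\xi;\bm e)$, which proves the first estimate.

Let $\bm u'$ and $\bm u_h'$ belong to a second right-hand side $\bm\xi'$. Expanding $a_h(\bm u-\bm u_h,\bm u'-\bm u_h')$ gives
\[
 (\bm u-\bm u_h,\bm\xi')=a_h(\bm u-\bm u_h,\bm u'-\bm u_h')+\delta_h(\bm\xi;\bm u_h'-\bm u')+\delta_h(\bm\xi';\bm u_h-\bm u).
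\]
Each term on the right is bounded by $Ch^{2s}\norm[0]{\bm\xi}\norm[0]{\bm\xi'}$.
\end{proof}

\begin{lemma}\label{lem:scalar}
Let $\bm v$ lie in a bounded subset of $\X$, and put $e_T=T(\bm v)-T_h(\bm v)$ and $e_q=q(\bm v)-q_h(\bm v)$. Then
\begin{gather}
 \norm[1]{e_T}+\norm[1]{e_q}\le Ch^s,\qquad \norm[0]{e_T}+\norm[0]{e_q}\le Ch^{2s},\label{eq:scalar}\\
 |(G(\bm v)-G_h(\bm v),\bm z)|\le Ch^{2s}\norm[L^6]{\bm z}\qquad\forall\bm z\in\X,\label{eq:G}\\
 \tnorm{\Phi_h(\bm v)-\gamma^{-1}\Kop_hG(\bm v)}\le Ch^{2s},\label{eq:close}\\
 \norm[0]{\Phi_h(\bm v)-\Phi(\bm v)}\le Ch^{2s},\qquad \tnorm{\Phi_h(\bm v)-\Phi(\bm v)}\le Ch^s .\label{eq:Phi}
\end{gather}
\end{lemma}
\begin{proof}
Lemma~\ref{lem:reg} holds for both signs of the convection term. C\'ea's lemma and the Aubin--Nitsche argument therefore give \eqref{eq:scalar} for $e_T$. They give the same bounds for the Galerkin approximation of $q$ with the exact right-hand side $DT$. This approximation differs from $q_h$ by at most $C\norm[0]{e_T}$ in $H_0^1(\Omega)$, which proves \eqref{eq:scalar}.

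Skew-symmetry allows us to move the derivative away from $e_T$:
\[
 (G(\bm v)-G_h(\bm v),\bm z)=c(\bm z;T,e_q)-c(\bm z;q,e_T)-c(\bm z;e_T,e_q).
\]
The right-hand side is bounded by
\[
 \norm[L^6]{\bm z}\bigl(\norm[L^3]{\nabla T}\norm[0]{e_q}+\norm[L^3]{\nabla q}\norm[0]{e_T}+C\norm[1]{e_T}\norm[1]{e_q}\bigr).
\]
This proves \eqref{eq:G}. Taking $\bm z\in\Zh$ gives \eqref{eq:close}, and Lemma~\ref{lem:stokes} then gives \eqref{eq:Phi}.
\end{proof}

The functionals $j$ and $j_h$ are defined on different spaces. We compare them by taking the body force as the common variable.

\begin{lemma}[Cost defect]\label{lem:defect}
Let $\mathcal E_h(\bm\xi)=j_h(\Kop_h\bm\xi)-j(\Kop\bm\xi)$. On bounded subsets of $[L^2(\Omega)]^d$,
\[
 |\mathcal E_h(\bm\xi)|\le Ch^{2s},\qquad |\mathcal E_h(\bm\xi_1)-\mathcal E_h(\bm\xi_2)|\le Ch^{2s}\norm[0]{\bm\xi_1-\bm\xi_2}.
\]
\end{lemma}
\begin{proof}
The operators $\Kop$ and $\Kop_h$ are symmetric in $L^2$, with $\norm[1]{\Kop\bm\xi}^2=(\bm\xi,\Kop\bm\xi)$ and $\tnorm{\Kop_h\bm\xi}^2=(\bm\xi,\Kop_h\bm\xi)$. Hence
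\begin{align*}
 \mathcal E_h'(\bm\xi)\bm\zeta={}&\bigl(\gamma\bm\xi-G(\Kop\bm\xi),(\Kop_h-\Kop)\bm\zeta\bigr)
 +\bigl(G(\Kop\bm\xi)-G(\Kop_h\bm\xi),\Kop_h\bm\zeta\bigr)\\
 &+\bigl(G(\Kop_h\bm\xi)-G_h(\Kop_h\bm\xi),\Kop_h\bm\zeta\bigr).
\end{align*}
By Lemmas~\ref{lem:lip} and~\ref{lem:stokes} and by \eqref{eq:G}, each term is bounded by $Ch^{2s}\norm[0]{\bm\zeta}$. Finally, $|\mathcal E_h(\bm0)|\le Ch^{2s}$ by \eqref{eq:scalar}.
\end{proof}

We shall also differentiate \eqref{eq:Phi}, using the Landau--Kolmogorov inequality on unit segments. If a smooth map $\Psi$ between Banach spaces satisfies $\norm{\Psi}\le\varepsilon\le1$ and $\norm{\Psi^{(l)}}\le M$ on the ball of radius $R+1$, where $l\ge2$, then
\begin{equation}\label{eq:LK}
 \norm{\Psi'}\le C(l,M)\,\varepsilon^{1-1/l}\quad\text{on the ball of radius $R$}.
\end{equation}

\subsection{Error estimates without second-order conditions}

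For $\vbar\in\Crit$, let $\vhat=\gamma^{-1}\Kop_hG(\vbar)$ be its discrete Stokes approximation. For $\vh\in\Crit_h$ we use the notation
\begin{align*}
 E_0&=\norm[0]{\vbar-\vh}+\norm[0]{\Tbar-T_h}+\norm[0]{\qbar-q_h}+\tnorm{\vhat-\vh},\\
 E_1&=\tnorm{\vbar-\vh}+\norm[1]{\Tbar-T_h}+\norm[1]{\qbar-q_h}+\norm[0]{\pbar-p_h}.
\end{align*}
The quantity estimated in \cite{WZ} is $E_1$. We call $\vt=\Phi(\vh)\in\Z$ the \emph{lift} of $\vh$.

\begin{lemma}[Properties of the lift]\label{lem:lift}
Let $\vh\in\Crit_h$ and $\bm\xi=\gamma^{-1}G(\vh)$, so that $\vt=\Kop\bm\xi$. Then
\begin{equation}\label{eq:lift}
 \norm[\Z']{j'(\vt)}+|j_h(\vh)-j(\vt)|\le Ch^{2s},\qquad |j_h(\Kop_h\bm\xi)-j_h(\vh)|\le Ch^{4s}.
\end{equation}
Moreover, for every $\vbar\in\Crit$,
\begin{equation}\label{eq:transfer}
 E_0\le C(h^{2s}+\norm[1]{\vt-\vbar}),\qquad E_1\le C(h^s+\norm[1]{\vt-\vbar}).
\end{equation}
\end{lemma}
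\begin{proof}
Since $\vh=\Phi_h(\vh)$, estimates \eqref{eq:close} and \eqref{eq:Phi} read
\begin{equation}\label{eq:lift2}
 \tnorm{\vh-\Kop_h\bm\xi}+\norm[0]{\vh-\vt}\le Ch^{2s},\qquad \tnorm{\vh-\vt}\le Ch^s .
\end{equation}
The gradient of $j$ at $\vt$ is $\gamma(\Phi(\vh)-\Phi(\vt))$, which is $O(h^{2s})$ by Lemma~\ref{lem:lip}. The last bound in \eqref{eq:lift} follows from Taylor's formula, because $j_h'(\vh)=0$ on $\Zh$. Together with $|\mathcal E_h(\bm\xi)|\le Ch^{2s}$, it gives the bound for $j_h(\vh)-j(\vt)$.

Put $\rho=\norm[1]{\vt-\vbar}$. By \eqref{eq:lift2}, $\norm[0]{\vbar-\vh}\le C(h^{2s}+\rho)$ and $\tnorm{\vbar-\vh}\le Ch^s+\rho$. To estimate the state and the adjoint, we insert $T(\vh)$ and $q(\vh)$ and use Lemma~\ref{lem:lip} and \eqref{eq:scalar}. Similarly,
\[
 \tnorm{\vhat-\vh}\le C\norm[0]{G(\vbar)-G(\vh)}+\tnorm{\Kop_h\bm\xi-\vh}\le C(h^{2s}+\rho).
\]
For the pressure, we test the continuous Stokes equation with $\wh^1$ and subtract the result from \eqref{eq:ph}:
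\[
 b(\wh,p_h-\pbar)=\gamma a_h(\vh-\vbar,\wh)-(G_h(\vh)-G(\vbar),\wh)-(G(\vbar),\wh^R)-b(\wh^R,\pbar).
\]
The second term on the right is bounded by $C(\norm[1]{\Tbar-T_h}+\norm[1]{\qbar-q_h})\norm[L^3]{\wh}$. By Lemma~\ref{lem:basic}, the whole right-hand side is therefore bounded by $C(h^s+\rho)\tnorm{\wh}$. On the left we may replace $\pbar$ by its $L^2$ projection onto $Q_h$, which differs from $\pbar$ by $O(h^s)$. The inf--sup condition \eqref{eq:infsup} completes the proof.
\end{proof}

\begin{theorem}[All discrete stationary points]\label{thm:all}
Let $\alpha$ be as in Proposition~\ref{prop:LS}. For every $h$ and every $\vh\in\Crit_h$ there is $\vbar\in\Crit$ such that
\[
 E_0\le Ch^{2s\alpha},\qquad E_1\le C(h^s+h^{2s\alpha}),\qquad |j_h(\vh)-j(\vbar)|\le Ch^{2s}.
\]
\end{theorem}
\begin{proof}
The lifts are bounded in $\Z$. We apply Proposition~\ref{prop:LS}(a) to $\vt$ and use \eqref{eq:lift} and \eqref{eq:transfer}.
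\end{proof}

For a minimizing set $\M$ we consider the discrete problem
\begin{equation}\label{eq:loc}
 \min_{\wh\in\mathcal B_h}j_h(\wh),\qquad
 \mathcal B_h=\Bigl\{\wh\in\Zh:\min_{\bm v\in\M}\tnorm{\wh-\bm v}\le r_\M\Bigr\}.
\end{equation}
For the set of global minimizers with $r_\M=\infty$, this is the full discrete problem.

\begin{theorem}[Error estimates for minimizers]\label{thm:main}
Let $\M$ be a minimizing set, and let $m\ge2$ be any order for which \eqref{eq:growth} holds; such an order exists by Proposition~\ref{prop:LS}. For sufficiently small $h$, problem \eqref{eq:loc} has a solution, and every solution $\vh$ is a local minimizer of $j_h$ on $\Zh$. For each solution there is $\vbar\in\M$ such that
\begin{equation}\label{eq:main}
 E_0\le Ch^{2s/(m-1)},\qquad E_1\le C\bigl(h^s+h^{2s/(m-1)}\bigr),\qquad |j_h(\vh)-j_*|\le Ch^{2s}.
\end{equation}
The lift of $\vh$ satisfies $0\le j(\vt)-j_*\le Ch^{2sm/(m-1)}$.
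\end{theorem}
\begin{proof}
By Lemma~\ref{lem:stokes}, for small $h$ the Stokes approximation $\vhat$ of every point of $\M$ belongs to $\mathcal B_h$. Since $j_h$ is coercive, \eqref{eq:loc} has a solution $\vh$. Lemma~\ref{lem:defect} gives $j_h(\vh)\le j_*+Ch^{2s}$.

We first prove convergence, using a compactness argument as in \cite[section~3.3]{WZ}. Any sequence of solutions with $h\to0$ is bounded in $\tnorm{\cdot}$. By Lemma~\ref{lem:basic}, along a subsequence $\vh^1\rightharpoonup\bm v$ in $[H_0^1(\Omega)]^d$ and $\vh\to\bm v$ in $L^2$. Hence $\bm v\in\Z$. Compactness of $\M$ and weak lower semicontinuity give $\dist(\bm v,\M)\le r_\M$. Lemma~\ref{lem:lip} and \eqref{eq:scalar} give $F_h(\vh)\to F(\bm v)$, so that
\[
 j_*\le j(\bm v)\le\liminf j_h(\vh)\le\limsup j_h(\vh)\le j_* .
\]
Thus $\bm v\in\M$ and $\tnorm{\vh}\to\norm[1]{\bm v}$, which implies $\tnorm{\vh-\bm v}\to0$. For small $h$, all solutions are therefore interior to $\mathcal B_h$ and belong to $\Crit_h$. By \eqref{eq:lift2}, their lifts lie in the neighbourhood where \eqref{eq:growth} holds.

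Let $\vbar\in\M$ be a point nearest to $\vt$. Put $\rho=\norm[1]{\vt-\vbar}$, $\bm\xi=\gamma^{-1}G(\vh)$, and $\overline{\bm\xi}=\gamma^{-1}G(\vbar)$. Lemma~\ref{lem:lip} and \eqref{eq:transfer} give $\norm[0]{\bm\xi-\overline{\bm\xi}}\le C(h^{2s}+\rho)$. Since $\Kop_h\overline{\bm\xi}=\vhat\in\mathcal B_h$, estimate \eqref{eq:lift} implies
\[
 j_h(\Kop_h\bm\xi)\le j_h(\vh)+Ch^{4s}\le j_h(\Kop_h\overline{\bm\xi})+Ch^{4s}.
\]
Using \eqref{eq:growth} and Lemma~\ref{lem:defect}, we obtain
\begin{equation}\label{eq:key}
\begin{aligned}
 c_0\rho^m\le j(\vt)-j(\vbar)
 &=j_h(\Kop_h\bm\xi)-j_h(\Kop_h\overline{\bm\xi})+\mathcal E_h(\overline{\bm\xi})-\mathcal E_h(\bm\xi)\\
 &\le Ch^{2s}(h^{2s}+\rho).
\end{aligned}
\end{equation}
Either $\rho\le h^{2s}$, or \eqref{eq:key} gives $\rho^{m-1}\le Ch^{2s}$. In both cases $\rho\le Ch^{2s/(m-1)}$. Substitution into \eqref{eq:transfer} and \eqref{eq:key}, together with \eqref{eq:lift}, proves all assertions.
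\end{proof}

\begin{corollary}[Quadratic growth]\label{cor:ssc}\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\Omega$ is convex and $\M$ has growth of order two, then in Theorem~\ref{thm:main}
\[
 E_0\le Ch^2,\qquad E_1\le Ch,\qquad j(\vt)-j_*\le Ch^4,\qquad \tnorm{\vbar-\vh}\le C_1h|\vbar|_{H^2}+Ch^2,
\]
where $C_1$ is independent of $\kappa$, $\gamma$, $f$, and the growth constant.
\item If $\vbar\in\Crit$ satisfies \eqref{eq:ssc}, then there is $r_0>0$ such that, for small $h$, exactly one $\vh\in\Crit_h$ satisfies $\tnorm{\vbar-\vh}\le r_0$. Convexity of $\Omega$ is not needed here.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (a) follows from Theorem~\ref{thm:main} with $s=1$ and $m=2$, and from the pressure-robust bound $\tnorm{\vbar-\vhat}\le C_1h|\vbar|_{H^2}$ of \cite[Theorem~3.1]{LR}.

In (b), existence follows from Theorem~\ref{thm:main}. The operator $\Phi'(\vbar)$ is compact on $\X$ by Lemma~\ref{lem:lip}. Any element of the kernel of $I-\Phi'(\vbar)$ lies in $\Z$ and in the kernel of $j''(\vbar)$. Hence $I-\Phi'(\vbar)$ is invertible on $\X$. By \eqref{eq:Phi} and \eqref{eq:LK}, $\Phi_h'-\Phi'=O(h^{s/2})$ on bounded subsets of $\X$. Two points $\bm v_1,\bm v_2\in\Crit_h$ in the ball therefore satisfy
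\begin{align*}
 \norm[L^6]{\bm v_1-\bm v_2}&\le C\norm[L^6]{\Phi_h(\bm v_1)-\Phi_h(\bm v_2)-\Phi'(\vbar)(\bm v_1-\bm v_2)}\\
 &\le C(r_0+h^{s/2})\norm[L^6]{\bm v_1-\bm v_2}.
\end{align*}
They coincide if $r_0$ and $h$ are small.
\end{proof}

\section{Examples with sharp convergence exponents}\label{sec:ex}

We now show that the loss of order in \eqref{eq:main} does occur for problem \eqref{eq:P}.

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $m\ge4$ be even. There is a regular polygon $\Omega\subset\R^2$ with the following property. For all $\kappa,\gamma>0$ and every quasi-uniform sequence of meshes with $h\to0$, there is $f\in L^2(\Omega)$ such that \eqref{eq:P} has exactly one global minimizer $\vbar$, this minimizer has growth of order $m$, and
\begin{equation}\label{eq:lower}
 \limsup_{h\to0}\ h^{-\beta}\min_{\vh\in\Crit_h}\norm[0]{\vbar-\vh}=\infty
 \qquad\text{for every }\beta>\frac2{m-1}.
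\end{equation}
\end{theorem}

For these data, Theorem~\ref{thm:main} gives the order $2/(m-1)$ in both $\norm[0]{\cdot}$ and $\tnorm{\cdot}$. By \eqref{eq:lower}, no higher order holds in either norm. In particular, the error is not $O(h)$.

Rescaling $\bm v$ and $f$ transforms any pair $(\kappa,\gamma)$ into any other, in both the continuous and the discrete problem. It therefore suffices to treat $\kappa=1$ and one value of $\gamma$. We repeatedly use the following fact.
\begin{enumerate}[label=(S),leftmargin=2.6em]
\item Let $\mathcal I$ be the sum of $\frac\gamma2\norm[1]{\cdot}^2$ and a weakly continuous functional, and let $\mathcal I_n\to\mathcal I$ uniformly on bounded sets. Then every bounded sequence of global minimizers of $\mathcal I_n$ has a subsequence that converges strongly to a global minimizer of $\mathcal I$.
\end{enumerate}
Indeed, such a sequence is minimizing for $\mathcal I$, so the norms converge along any weakly convergent subsequence to the norm of the limit.

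\subsection{A circle of minimizers in the disk}

Let $\Disk$ be the unit disk, with polar coordinates $(r,\varphi)$, and let $\Z_\Disk$ be the space $\Z$ on $\Disk$. Let $A=-\Delta$ with Dirichlet conditions, and put $W=A^{-1}1=(1-r^2)/4$. For $\bm v\in\Z_\Disk$, the operator $B_{\bm v}=A^{-1}(\bm v\cdot\nabla)$ is skew-adjoint on $H_0^1(\Disk)$, and
\begin{equation}\label{eq:B}
 \norm[1]{B_{\bm v}\eta}\le\norm[0]{\bm v\eta}\le\norm[L^4]{\bm v}\norm[L^4]{\eta}.
\end{equation}
For $g\in L^2(\Disk)$ we set $\theta(\bm v)=(I+B_{\bm v})^{-1}A^{-1}g$ and $w(\bm v)=(I-B_{\bm v})^{-1}W$. Our model functional is
\[
 \mathcal J(\bm v;g)=\frac\gamma2\norm[1]{\bm v}^2+(1,\theta(\bm v))=\frac\gamma2\norm[1]{\bm v}^2+(g,w(\bm v)).
\]
Unlike $j$, it is affine in the source.

The symmetric part of $(I-B_{\bm v})^{-1}$ is $(I-B_{\bm v}^2)^{-1}=I+B_{\bm v}^2+B_{\bm v}^4(I-B_{\bm v}^2)^{-1}$. This symmetrization (compare \cite[section~2.2]{MDTY}) gives
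\begin{equation}\label{eq:exit}
 \mathcal J(\bm v;1)-\mathcal J(\bm0;1)=\frac\gamma2\norm[1]{\bm v}^2-\norm[1]{B_{\bm v}W}^2+\norm[1]{(I-B_{\bm v})^{-1}B_{\bm v}^2W}^2 .
\end{equation}
Let $\gamma_c$ be the largest eigenvalue of the compact quadratic form $2\norm[1]{B_{\bm v}W}^2$ on $\Z_\Disk$, and let $\bm E$ be its eigenspace.

\begin{lemma}\label{lem:eig}
We have $\gamma_c>0$ and $\dim\bm E=2$. The unit vectors of $\bm E$ are the fields $\bm\phi_\vartheta$, $\vartheta\in\R/2\pi\mathbb Z$, with stream functions $\psi_1(r)\cos(\varphi-\vartheta)$ for a fixed profile $\psi_1$.
\end{lemma}
\begin{proof}
Write $\bm v=(\partial_y\psi,-\partial_x\psi)$ with $\psi\in H_0^2(\Disk)$. Then $\norm[1]{\bm v}=\norm[0]{\Delta\psi}$ and $\bm v\cdot\nabla W=-\frac12\partial_\varphi\psi$. The eigenvalue problem thus splits into the classes with angular dependence $\cos n\varphi$ or $\sin n\varphi$. In such a class the Rayleigh quotient is one half of
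\[
 \mathcal R(\psi)=n^2\frac{(\chi,A^{-3}\chi)}{\norm[0]{\chi}^2},\qquad \chi=-\Delta\psi .
\]
By rotation, it suffices to consider the cosine classes with $n\ge1$.

Since $\psi\in H_0^2(\Disk)$, the function $\chi$ is orthogonal to the harmonic function $r^n\cos n\varphi$. In this class the eigenvalues of $A$ are the squares of the positive zeros $z_{n,i}$ of the Bessel function $J_n$. The squared coefficients of $r^n$ in the corresponding orthonormal basis of $L^2(r\,dr)$ are $2z_{n,i}^{-2}$. With $\sigma_k=\sum_iz_{n,i}^{-2k}$, the compression of $A^{-3}$ to the orthogonal complement of $r^n\cos n\varphi$ therefore has trace $\sigma_3-\sigma_4/\sigma_1$. Rayleigh's formulas \cite[section~15.51]{Wa} read
\begin{gather*}
 \sigma_1=\frac1{4(n+1)},\qquad \sigma_3=\frac1{32(n+1)^3(n+2)(n+3)},\\
 \sigma_4=\frac{5n+11}{256(n+1)^4(n+2)^2(n+3)(n+4)}.
\end{gather*}
Hence the eigenvalues of $\mathcal R$ in the class are nonnegative, with sum at most
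\[
 \mu_n=\frac1{64}\Bigl(\frac n{(n+1)(n+2)}\Bigr)^2\frac{2n+5}{(n+3)(n+4)}.
\]
Both variable factors decrease for $n\ge2$, so $\mu_n\le\mu_2=1/7680$ for $n\ge2$.

For $n=1$ we take $\psi=r(1-r^2)^2\cos\varphi$. Then
\[
 \Delta\psi=(24r^3-16r)\cos\varphi,\qquad A^{-1}\psi=\tfrac1{48}(3r-6r^3+4r^5-r^7)\cos\varphi .
\]
Integration gives $\norm[0]{\Delta\psi}^2=8\pi$ and $(\psi,A^{-1}\psi)=\pi/896$. Thus $\mathcal R(\psi)=1/7168>\mu_2$, and the largest eigenvalue occurs only for $n=1$. It is simple in the class $\cos\varphi$, because $\mu_1=7/46080<2/7168$.
\end{proof}

We write $[u]_n(r)$ for the coefficient of $e^{in\varphi}$ in the Fourier series of a function $u$ on $\Disk$.

\begin{lemma}\label{lem:circle}
Given $m$, there are $\gamma>0$ and a radial function $g_0\in L^2(\Disk)$ with the following properties.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The global minimizers of $\mathcal J(\cdot;g_0)$ form a smooth curve $\bm v_\vartheta\in t_*\bm\phi_\vartheta+\bm E^\perp$ with $t_*>0$, and $\bm v_\vartheta$ is the rotation of $\bm v_0$ through the angle $\vartheta$.
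\item The Hessian of $\mathcal J(\cdot;g_0)$ at $\bm v_\vartheta$ is coercive on $\R\bm\phi_\vartheta\oplus\bm E^\perp$.
\item $[w(\bm v_0)]_n\not\equiv0$ for $1\le n\le m$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: bifurcation.} By skew-adjointness, $B_{\bm v}^2W=0$ implies $B_{\bm v}W=0$. Hence $B_{\bm v}^2W\ne0$ for $\bm v\in\bm E\setminus\{\bm0\}$. By \eqref{eq:exit}, $\bm0$ is the only global minimizer for $(\gamma,g)=(\gamma_c,1)$, and the Hessian there is coercive on $\bm E^\perp$.

Let $(\gamma,g)$ be near $(\gamma_c,1)$, with $g$ radial. By (S), all global minimizers are near $\bm0$. For small $x\in\bm E$, the implicit function theorem gives a unique small $\bm u(x)\in\bm E^\perp$ such that $\mathcal J'(x+\bm u(x))$ vanishes on $\bm E^\perp$. This map is smooth, also in the parameters, and commutes with rotations. Therefore
\[
 \Xi(t)=\mathcal J(t\bm\phi_\vartheta+\bm u(t\bm\phi_\vartheta);g)
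\]
is even in $t$ and independent of $\vartheta$. For $g=1$, identity \eqref{eq:exit} gives $\bm u(x)=O(\norm[1]{x}^3)$ and
\[
 \Xi(t)=\Xi(0)+\tfrac12(\gamma-\gamma_c)t^2+\norm[1]{B_{\bm\phi_0}^2W}^2t^4+O(t^5).
\]
Thus $\Xi^{(4)}>0$ on a fixed interval for all nearby parameters.

If $\gamma<\gamma_c$ is fixed and $g$ is sufficiently close to $1$, then also $\Xi''(0)<0$, so $t=0$ does not give a minimizer. The function $\Xi'$ vanishes at $0$ and is strictly convex for $t>0$ in the interval. It has at most one positive zero $t_*$ there, and $\Xi''(t_*)>0$ at such a zero. Since global minimizers exist, (a) follows. Property (b) follows because $\Xi''(t_*)$ is the Schur complement of the block on $\bm E^\perp$.

\emph{Step 2: choice of $\gamma$ and $g_0$.} Put $\omega=\partial_\varphi w(\bm v_0)=-\partial_\vartheta w(\bm v_\vartheta)|_{\vartheta=0}$. For $g=1$ and $\gamma\uparrow\gamma_c$ we have $t_*\to0$ and
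\[
 \omega/t_*\to-B_{\bm\phi_{\pi/2}}W=\omega_1(r)\cos\varphi\quad\text{in }H_0^1(\Disk),\qquad \omega_1\not\equiv0 .
\]
The convergence also holds in $L^m(\Disk)$, and $[\omega_1^n\cos^n\varphi]_n=2^{-n}\omega_1^n$. We can therefore fix $\gamma<\gamma_c$ such that
\begin{equation}\label{eq:power}
 [\omega^n]_n\not\equiv0\qquad\text{for }1\le n\le m.
\end{equation}
By continuity, \eqref{eq:power} persists for radial $g$ near $1$. We choose
\[
 g_0=1+\varepsilon\sum_{i\ge1}2^{-i}\mathbf 1_{\{r<r_i\}},
\]
where the $r_i$ are dense in $(0,1)$ and $\varepsilon>0$ is small. As a function of $r$, $g_0$ does not belong to $H^1$ on any interval.

\emph{Step 3: proof of \textup{(c)}.} We follow the singularities of $g_0$ through the optimality system. Let $\psi$, $\theta$, and $w$ belong to $\bm v_0$, and put $\{u,z\}=r^{-1}(u_\varphi z_r-u_rz_\varphi)$. Then
\begin{equation}\label{eq:system}
 -\Delta\theta+\{\psi,\theta\}=g_0,\qquad \gamma\Delta^2\psi=\{\theta,w\},\qquad -\Delta w-\{\psi,w\}=1 .
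\end{equation}
Let $\Hc^l$ consist of the functions $u$ for which $\partial_r^i\partial_\varphi^ku$ is locally square integrable in $\{0<r<1\}$ for all $i\le l$ and all $k$. This space is an algebra for $l\ge1$, and $\Hc^1\Hc^0\subset\Hc^0$.

The rotations of $\bm v_0$, $\theta$, and $w$ depend smoothly on the angle in the $H^1$ norm. Hence $\psi\in\Hc^2$ and $\theta,w\in\Hc^1$. Reading \eqref{eq:system} as ordinary differential equations in $r$, we obtain successively $\theta,w\in\Hc^2$, then $\psi\in\Hc^5$, and then $w\in\Hc^6$.

Let $\simeq$ denote equality modulo $\Hc^1$. We differentiate the second equation of \eqref{eq:system} once and the third four times with respect to $r$. Keeping only the terms outside $\Hc^1$ gives
\[
 \partial_r^2\theta\simeq-g_0,\qquad
 \gamma\,\partial_r^5\psi\simeq-\frac{\omega}{r}\,\partial_r^2\theta\simeq\frac{g_0\omega}{r},\qquad
 \partial_r^6w\simeq\frac{\omega}{r}\,\partial_r^5\psi\simeq\frac{g_0\omega^2}{\gamma r^2}.
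\]
We differentiate the last relation in $\varphi$. Since $\omega\in\Hc^6$, it follows for every $k\ge1$ that
\begin{equation}\label{eq:sing}
 \partial_r^6(\omega^k)\simeq k\omega^{k-1}\partial_r^6\omega\simeq\frac{2k}{k+1}\,\frac{g_0}{\gamma r^2}\,\partial_\varphi(\omega^{k+1}).
\end{equation}

Suppose that $[\omega^k]_n\equiv0$ for some $n\ge1$. By \eqref{eq:sing}, the product $g_0[\omega^{k+1}]_n$ is locally in $H^1$. If $[\omega^{k+1}]_n$ were nonzero at some point, $g_0$ would be in $H^1$ near that point. Hence $[\omega^{k+1}]_n\equiv0$. Now $[w]_n\equiv0$ implies $[\omega]_n\equiv0$, and by induction $[\omega^n]_n\equiv0$. For $n\le m$ this contradicts \eqref{eq:power}.
\end{proof}

\subsection{Degenerate minimizers on polygons}

We fix $\gamma$ and $g_0$ as in Lemma~\ref{lem:circle}. Let $\Omega_N$ be nested regular $2^N$-gons inscribed in $\Disk$, and extend functions on $\Omega_N$ by zero. Let $P_N$ be the orthogonal projection of $\Z_\Disk$ onto the space $\Z$ of $\Omega_N$.

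The next lemma shows that $\mathcal J$ is a limit of convection-cooling costs. The idea is to store heat in a thin layer at the wall. The layer shifts the mean temperature, but a no-slip flow can hardly move it.

\begin{lemma}\label{lem:layer}
There are $\Theta_N\in C_c^\infty(\Omega_N)$ such that, with $f_N(g)=N^{-1}g|_{\Omega_N}-N\Delta\Theta_N$ and with $F$ and $D$ taken on $\Omega_N$, the functionals
\[
 \mathcal I_N(\bm v;g)=\frac\gamma2\norm[1]{\bm v}^2+F(P_N\bm v;f_N(g))-\frac{N^2}2\norm[0]{D\Theta_N}^2
\]
converge to $\mathcal J(\bm v;g)$ with all derivatives, uniformly on bounded subsets of $\Z_\Disk\times L^2(\Disk)$. For bounded $g$, their global minimizers are bounded uniformly in $N$.
\end{lemma}
\begin{proof}
Let $d_N$ be the distance to $\partial\Omega_N$. Since $\int_{\Omega_N}d_N^{-1}=\infty$, we can choose $\Theta_N$ with mean value $-1$ on $\Omega_N$ and $|d_N\Theta_N|\le N^{-3}$.

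Let $R_N$ be the orthogonal projection of $H_0^1(\Disk)$ onto $H_0^1(\Omega_N)$, and put $B_{\bm v}^N=R_NB_{P_N\bm v}R_N$. This operator is skew-adjoint and linear in $\bm v$. The projections $P_N$ and $R_N$ converge strongly to the identity. By compactness, they converge in norm as maps from $H_0^1$ into $L^4$. We combine this with \eqref{eq:B} and with the fact that $(I-R_N)B_{\bm v}$ is the adjoint of $-B_{\bm v}(I-R_N)$. It follows that
\begin{equation}\label{eq:BN}
 \norm{B_{\bm v}^N-B_{\bm v}}\le o(1)\norm[1]{\bm v}\qquad\text{as }N\to\infty,
\end{equation}
in the operator norm of $H_0^1(\Disk)$ and uniformly in $\bm v$.

Substitution shows that the state for the control $P_N\bm v$ and the source $f_N(g)$ is
\[
 T=N\Theta_N+N^{-1}\theta_N,\qquad \theta_N=(I+B_{\bm v}^N)^{-1}\bigl(R_NA^{-1}g-N^2B_{\bm v}^N\Theta_N\bigr).
\]
Since $D\Theta_N=\Theta_N+1$, we obtain
\begin{equation}\label{eq:IN}
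 \mathcal I_N(\bm v;g)=\frac\gamma2\norm[1]{\bm v}^2+(1,\theta_N)+(\Theta_N,\theta_N)+\frac1{2N^2}\norm[0]{D\theta_N}^2 .
\end{equation}
On the convex domain $\Omega_N$, Hardy's inequality $\norm[0]{\eta/d_N}\le2\norm[1]{\eta}$ holds for $\eta\in H_0^1(\Omega_N)$ \cite{MMP}. With \eqref{eq:B}, it gives
\[
 \norm[1]{N^2B_{\bm v}^N\Theta_N}\le2N^{-1}\norm[1]{\bm v},\qquad |(\Theta_N,\eta)|\le CN^{-3}\norm[1]{\eta}.
\]
The inverse of $I+B_{\bm v}^N$ has norm at most one. By \eqref{eq:BN}, $\theta_N$ therefore converges to $\theta$ in $H_0^1(\Disk)$ with all derivatives in $(\bm v,g)$, and the last two terms of \eqref{eq:IN} tend to zero in the same sense. For bounded $g$ we also have $\mathcal I_N(\bm v;g)\ge\frac\gamma2\norm[1]{\bm v}^2-C(1+\norm[1]{\bm v})$ and $\mathcal I_N(\bm0;g)\le C$, which bounds the minimizers.
\end{proof}

We next reduce functionals near $\mathcal J(\cdot;g_0)$ to functions of the angle. For small $r_1\in(0,t_*)$, the slices
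\[
 \mathcal U_\vartheta=\{\bm v_\vartheta+\bm z:\bm z\in\R\bm\phi_\vartheta\oplus\bm E^\perp,\ \norm[1]{\bm z}<r_1\}
\]
fill an open neighbourhood $\mathcal U$ of the circle of minimizers. In $\mathcal U$, the coordinate $\vartheta$ is the polar angle of the $\bm E$-component.

Let $\mathcal I$ be smooth and sufficiently close to $\mathcal J(\cdot;g_0)$ in $C^2(\mathcal U)$, up to an additive constant. By Lemma~\ref{lem:circle}(b), $\mathcal I$ is uniformly convex on each slice and has a unique minimizer $\bm V(\vartheta)$ there. We call $\Gamma(\vartheta)=\mathcal I(\bm V(\vartheta))$ the \emph{reduced function} and denote its derivatives in $\vartheta$ by primes. The stationary points of $\mathcal I$ in $\mathcal U$ are exactly the points $\bm V(\vartheta)$ with $\Gamma'(\vartheta)=0$, and
\begin{equation}\label{eq:slice}
 \mathcal I(\bm v)\ge\Gamma(\vartheta)+c_0\norm[1]{\bm v-\bm V(\vartheta)}^2\qquad\forall\bm v\in\mathcal U_\vartheta .
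\end{equation}
By the implicit function theorem, $\bm V$ and $\Gamma$ depend smoothly on any smooth parameters in $\mathcal I$. They converge with all derivatives when $\mathcal I$ does. The first derivative of $\Gamma$ in a parameter is the corresponding partial derivative of $\mathcal I$ at $\bm V(\vartheta)$.

\begin{proposition}[A manifold of degenerate data]\label{prop:data}
Let $m\ge4$ be even. There are $\Omega=\Omega_N$, $f_*\in L^2(\Omega)$, and a space $Y\subset L^2(\Omega)$ of dimension $m-2$ with the following properties. The functional $\frac\gamma2\norm[1]{\bm v}^2+F(P_N\bm v;f)$ has a reduced function $\Gamma(\vartheta;f)$ for $f$ near $f_*$ in $H^{-1}(\Omega)$. There are smooth maps $e\mapsto\vartheta(e)\in\R$ and $e\mapsto y(e)\in Y$, defined near $0\in H^{-1}(\Omega)$, such that for $f(e)=f_*+e+y(e)$:
\begin{enumerate}[label=\textup{(\alph*)}]
\item the vector $(\Gamma',\dots,\Gamma^{(m-1)})$ vanishes at $(\vartheta(e),f(e))$, and its Jacobian in the directions $\R\times Y$ is invertible there;
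\item $\vbar(e)=\bm V(\vartheta(e);f(e))$ is the unique global minimizer of \eqref{eq:P} with source $f(e)$, and it has growth of order $m$.
\end{enumerate}
\end{proposition}
\begin{proof}
For $a\in\R^{m-2}$, consider the trigonometric polynomial
\[
 \Lambda_a(\vartheta)=(1-\cos\vartheta)^{m/2}+\sum_{i=1}^{m-2}a_i\sin^i\vartheta .
\]
The function $\Lambda_0$ is positive except at $\vartheta=0$, where it vanishes to order exactly $m$. The matrix of the derivatives of orders $1,\dots,m-2$ of the functions $\sin^i\vartheta$ at $0$ is triangular and invertible. Hence $(\vartheta,a)\mapsto(\Lambda_a',\dots,\Lambda_a^{(m-1)})(\vartheta)$ has a nondegenerate zero at the origin.

We have $[w(\bm v_\vartheta)]_n=e^{-in\vartheta}[w(\bm v_0)]_n$. By Lemma~\ref{lem:circle}(c), there are real functions $\zeta_a\in L^2(\Disk)$, affine in $a$, such that $(\zeta_a,w(\bm v_\vartheta))-\Lambda_a(\vartheta)$ is independent of $\vartheta$.

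Let $\Gamma_{\tau,a}$ be the reduced function of $\mathcal J(\cdot;g_0+\tau\zeta_a)$, for $|a|\le1$ and small $\tau$. At $\tau=0$ it is constant, and its derivative in $\tau$ is $(\zeta_a,w(\bm v_\vartheta))$. Therefore $\tau^{-1}\Gamma_{\tau,a}'\to\Lambda_a'$ as $\tau\downarrow0$, with all derivatives in $(\vartheta,a)$. By Lemma~\ref{lem:layer}, we can choose $N=N(\tau)\to\infty$ such that this convergence still holds in $C^m$ when $\mathcal J$ is replaced by $\mathcal I_N$.

For small $\tau$, the nondegenerate zero thus persists. We obtain points $(\vartheta_*,a_*)$, tending to zero with $\tau$, at which the first $m-1$ derivatives of the reduced function $\Gamma$ of $\mathcal I_N(\cdot;g_0+\tau\zeta_{a_*})$ vanish, with invertible Jacobian. On a fixed interval around $0$ we have $\Gamma^{(m)}>0$, so Taylor's formula gives
\begin{equation}\label{eq:Gamma}
 \Gamma(\vartheta)-\Gamma(\vartheta_*)\ge c_0|\vartheta-\vartheta_*|^m .
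\end{equation}
Outside this interval, $\tau^{-1}(\Gamma-\Gamma(\vartheta_*))$ is close to $\Lambda_0$ and hence has a positive lower bound. By (S), all global minimizers of $\mathcal I_N(\cdot;g_0+\tau\zeta_{a_*})$ lie in $\mathcal U$ when $\tau$ is small.

We fix such a $\tau$ and set $f_*=f_N(g_0+\tau\zeta_{a_*})$ and $Y=\{(\zeta_a-\zeta_0)|_\Omega:a\in\R^{m-2}\}$. The invertibility of the Jacobian shows that $\dim Y=m-2$, and the implicit function theorem gives (a). For small $e$, inequality \eqref{eq:Gamma} and the lower bound outside the interval persist, with $\vartheta(e)$ in place of $\vartheta_*$. By (S), the global minimizers stay in $\mathcal U$. Then \eqref{eq:slice} shows that $\vbar(e)$ is the unique global minimizer on $\Z_\Disk$ and has growth of order $m$. Finally,
\[
 \frac\gamma2\norm[1]{\bm v}^2+F(P_N\bm v;f)=j(P_N\bm v;f)+\frac\gamma2\norm[1]{\bm v-P_N\bm v}^2 .
\]
Thus $\vbar(e)$ belongs to the space $\Z$ of $\Omega$, and (b) follows.
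\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
We use the polygon and the data of Proposition~\ref{prop:data}. The polygon is convex, so $s=1$. Throughout, $h$ runs through the given mesh sequence.

\emph{Step 1: a category argument.} Let $\mathcal O$ be a small open ball around $0$ in $L^2(\Omega)$. For $M\in\mathbb N$ and rational $\beta\in(2/(m-1),1)$, let $\mathcal A_{M,\beta}$ be the set of $e\in\mathcal O$ with the following property: for every $h$, some discrete stationary point for the source $f(e)$ lies within $L^2$ distance $Mh^\beta$ of $\vbar(e)$. This set is closed in $\mathcal O$, since for fixed $h$ the stationary points lie in a bounded subset of a finite-dimensional space.

Any $e\in\mathcal O$ outside all these sets satisfies \eqref{eq:lower}. By Baire's theorem, it suffices to show that each set has empty interior. Suppose that $e$ is an interior point of $\mathcal A_{M,\beta}$, and put $\overline\vartheta=\vartheta(e)$, $f_1=f(e)$, and $\vbar=\vbar(e)$.

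\emph{Step 2: a perturbation that the mesh does not see.} The derivative of $F$ with respect to $f$ is the adjoint state. Hence the derivative of $\Gamma^{(i)}$ with respect to $f$ at $(\overline\vartheta,f_1)$ is represented by
\[
 q_i=\partial_\vartheta^i\,q(P_N\bm V(\vartheta;f_1);f_1)\big|_{\vartheta=\overline\vartheta}.
\]
By Lemma~\ref{lem:reg}, the adjoint operator is an isomorphism from $H^2\cap H_0^1$ onto $L^2$, and it is affine in the control. Thus $q_i\in H^2(\Omega)\cap H_0^1(\Omega)$. The first row of the Jacobian in Proposition~\ref{prop:data}(a) is nonzero, whereas $\Gamma''(\overline\vartheta;f_1)=0$. It follows that $q_1\ne0$, and hence $\nabla^2q_1\ne0$.

Let $\pi_h$ be the $L^2$ projection onto $S_h$. For small $h$ we have the saturation estimate (compare \cite{LXX})
\begin{equation}\label{eq:sat}
 \norm[0]{q_1-\pi_hq_1}\ge c_0h^2 .
\end{equation}
To see this, let $H_K$ be the mean of $\nabla^2q_1$ on $K$, and compare $q_1$ with a quadratic polynomial with Hessian $H_K$. Scaling and the Bramble--Hilbert lemma give
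\[
 c_0h_K^2\norm[0,K]{H_K}\le\norm[0,K]{q_1-\pi_hq_1}+Ch_K^2\norm[0,K]{\nabla^2q_1-H_K}.
\]
The piecewise means converge to $\nabla^2q_1$ in $L^2$, so summation and quasi-uniformity prove \eqref{eq:sat}.

For a small $\sigma>0$, independent of $h$, we put
\[
 \eta_h=\sigma\frac{q_1-\pi_hq_1}{\norm[0]{q_1-\pi_hq_1}},\qquad y_h=y(e+\eta_h)-y(e).
\]
Then $e+\eta_h\in\mathcal A_{M,\beta}$. Since $\eta_h$ is orthogonal to $S_h$,
\[
 \norm[H^{-1}]{\eta_h}\le C\sigma h,\qquad |(\eta_h,q_i)|\le C\sigma h^2,\qquad (\eta_h,q_1)\ge c_0\sigma h^2 .
\]
We differentiate the identities of Proposition~\ref{prop:data}(a) with respect to $e$. This shows that $y'(e)\eta_h$ is a fixed linear function of the numbers $(\eta_h,q_i)$, $1\le i\le m-1$. Since $\Gamma''=0$, it also shows that $(\eta_h+y'(e)\eta_h,q_1)=0$. Taylor's formula in $H^{-1}(\Omega)$ gives $y_h=y'(e)\eta_h+O(\sigma^2h^2)$. Fixing $\sigma$ sufficiently small, we obtain for small $h$
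\begin{equation}\label{eq:yh}
 \norm[0]{y_h}\le Ch^2,\qquad |(y_h,q_1)|\ge c_0h^2 .
\end{equation}

The sources $f(e+\eta_h)=f_1+\eta_h+y_h$ and $f_2:=f_1+y_h$ define the same discrete problem. Moreover, $\norm[1]{\vbar(e+\eta_h)-\vbar}\le C\norm[H^{-1}]{\eta_h}\le Ch$. Since $e$ and $e+\eta_h$ both belong to $\mathcal A_{M,\beta}$, there are discrete stationary points $\bm v_{1,h}$ for $f_1$ and $\bm v_{2,h}$ for $f_2$ with
\[
 \norm[0]{\bm v_{i,h}-\vbar}\le Ch^\beta,\qquad i=1,2 .
\]

\emph{Step 3: the discretization error as a background flow.} We introduce the lifts and their defects,
\[
 \vt_i=\Phi(\bm v_{i,h};f_i),\qquad \bm\varepsilon_i=\bm v_{i,h}-\vt_i=(\Phi_h-\Phi)(\bm v_{i,h};f_i).
\]
Lemma~\ref{lem:lip} and the smooth dependence on $f$ give $\norm[1]{\vt_i-\vbar}\le Ch^\beta$. By \eqref{eq:Phi}, $\norm[L^6]{\bm\varepsilon_i}\le Ch$, and hence $\norm[L^6]{\bm v_{1,h}-\bm v_{2,h}}\le Ch^\beta$.

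Put $\iota=\beta/3$, and define $\nu\in(2,6)$ by $1/\nu=(1-\iota)/2+\iota/6$. Interpolation between the two bounds in \eqref{eq:Phi} gives $\norm[L^\nu]{\Phi_h-\Phi}\le Ch^{2-\iota}$ on bounded subsets of $\X\times L^2(\Omega)$. By \eqref{eq:LK} with large $l$, the derivative of $\Phi_h-\Phi$, as a map into $\X_\nu$, is $O(h^{2-2\iota})$ on such sets. Consequently,
\begin{equation}\label{eq:eps}
 \norm[L^\nu]{\bm\varepsilon_i}\le Ch^{2-\iota},\qquad \norm[L^\nu]{\bm\varepsilon_1-\bm\varepsilon_2}\le Ch^{2-2\iota+\beta}=o(h^2).
\end{equation}

Since $d=2$, the functional $\frac\gamma2\norm[1]{\bm v}^2+F(P_N\bm v+\bm\varepsilon;f)$ depends smoothly on $\bm\varepsilon\in\X_\nu$. Let $\Gamma(\vartheta;f,\bm\varepsilon)$ be its reduced function. The identity $\vt_i=\Phi(\vt_i+\bm\varepsilon_i;f_i)$ says that $\vt_i$ is an exact stationary point of this functional for the parameters $(f_i,\bm\varepsilon_i)$. Its angle $\vartheta_i$ therefore satisfies
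\[
 \Gamma'(\vartheta_i;f_i,\bm\varepsilon_i)=0,\qquad |\vartheta_i-\overline\vartheta|\le Ch^\beta .
\]

\emph{Step 4: contradiction.} Let $L\in\X_\nu'$ be the derivative of $\Gamma'$ with respect to $\bm\varepsilon$ at $(\overline\vartheta,f_1,\bm0)$. Taylor's formula in $(f,\bm\varepsilon)$, together with \eqref{eq:yh} and \eqref{eq:eps}, gives
\[
 0=\Gamma'(\vartheta_i;f_1,\bm0)+(f_i-f_1,q_1)+L\bm\varepsilon_i+O(h^{\beta}h^{2-\iota}),\qquad i=1,2 .
\]
The remainder is $o(h^2)$. By Proposition~\ref{prop:data}(a), the first term is $O(h^{\beta(m-1)})$, which is $o(h^2)$ because $\beta>2/(m-1)$. We subtract the two identities and use the second bound in \eqref{eq:eps}. This yields $(y_h,q_1)=o(h^2)$, in contradiction with \eqref{eq:yh}.
\end{proof}

\section*{Conclusion}

The divergence-free discretization of the convection-cooling problem converges at an algebraic rate for every $L^2$ source on every Lipschitz polygon or polyhedron. The cost error is always $O(h^{2s})$. For minimizers with growth of order $m$, the $L^2$ error is $O(h^{2s/(m-1)})$, and on suitable convex polygons this exponent cannot be increased for any even $m\ge4$. The constants and the order $m$ depend on the data and are not given explicitly. In the examples, the source is obtained by a category argument and may depend on the mesh sequence. We have not determined whether the same lower bounds occur for smooth sources, in three dimensions, or for $s<1$.

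\end{document}
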